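\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\hb}{\widehat{\beta}}

\begin{document}

\title{The critical range of merits for moment estimation\\ in sparse paired comparison models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paired comparison data become less informative as the comparisons get sparser and as the merits of the subjects spread out. We determine how much of both the moment estimator can tolerate, for $n+1$ subjects on an Erd\H{o}s--R\'enyi comparison graph with probability $p_n\gg\log n/n$. For every smooth comparison function $F$ with a positive log-concave density, the critical range $D_n^*$ of the merits solves $np_nF'(D_n^*)=\log(\e/p_n)$. Below it, the moment estimator is uniformly consistent and asymptotically normal for all configurations of the merits. Above it, no estimator is uniformly consistent for all configurations. For exponential tails, as in the Bradley--Terry model, we obtain a necessary and sufficient condition and the minimax rate. For lighter tails, as in the Thurstone model, we locate the critical range up to an additive $o(1)$. We also give sufficient conditions without log-concavity and an extension to fixed designs. The proofs treat the fluctuation and the bias of the estimator separately.
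\end{abstract}

\section{Introduction}

Rankings of teams, journals, products and language models are commonly built from comparisons of two subjects at a time. In large applications most pairs never meet, and the strongest subjects almost never lose to the weakest. A useful asymptotic theory should allow for both features.

We consider subjects $0,\ldots,n$ with merit parameters $\beta_0,\ldots,\beta_n$ and the model
\begin{equation}\label{model}
\P(i\mbox{ beats }j)=F(\beta_i-\beta_j),
\end{equation}
where $F$ is a known distribution function with $F(x)+F(-x)=1$. The logistic distribution gives the model of \cite{BT}, and the normal distribution gives that of \cite{Th}. The sparsity is described by the comparison probability $p_n$, and the spread by a bound $D_n$ on the range $\max_{i,j}|\beta_i-\beta_j|$.

For the Bradley--Terry model with $p_n=1$, \cite{SY} showed that the maximum likelihood estimator (MLE) is uniformly consistent if $\e^{D_n}=o((n/\log n)^{1/2})$ and asymptotically normal if $\e^{D_n}=o(n^{1/10}/(\log n)^{1/5})$. \cite{YYX} and \cite{HYTC} extended this theory to incomplete graphs. When $D_n$ is bounded, the optimal uniform rate is known down to $np_n\asymp\log n$ [\cite{CFMW}; \cite{CGZ}], and asymptotic normality is known within logarithmic factors of that level [\cite{GSZ}]. For general graphs, \cite{HLX} recently proved uniform consistency and, under a balancing condition, asymptotic normality, assuming a bounded range. \cite{YM} allow the range to grow; on an Erd\H{o}s--R\'enyi graph their uniform error bound is of order $\e^{D_n}(\log n)^{3/2}(np_n)^{-1/2}$. \cite{BR} treated unbounded ranges in the $\ell_2$-norm through the spectral gap of the Fisher information.

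Beyond the logistic case, \cite{HXC} proved uniform consistency of the MLE, and \cite{HTX} proved its asymptotic normality. The latter paper requires $\e^{12D_n}(\log n)^8=o(np_n)$ in the Bradley--Terry model and $D_n^{12}\e^{6D_n^2}(\log n)^8=o(np_n)$ in the Thurstone model. Our starting point is the work of \cite{WPY} on the moment estimator, which matches the observed numbers of wins to their expectations. Writing $b_{n0}$ for a lower bound on $F'$ at the merit differences, and treating the upper bounds on $F'$ and $|F''|$ as constants, their conditions for uniform consistency and asymptotic normality are, respectively,
\begin{equation}\label{old}
np_n^{8}b_{n0}^{12}\gg\log n\qquad\mbox{and}\qquad np_n^{12}b_{n0}^{18}\gg(\log n)^2 .
\end{equation}
They asked whether these conditions can be relaxed.

This paper makes three contributions. First, for a general $F$ we prove both properties under conditions that depend on the whole configuration of merits. Even in their crudest form, they replace \eqref{old} by $np_nb_{n0}^4\gg\log n$ for consistency, together with $np_nb_{n0}^6\to\infty$ for normality. Second, for every log-concave density we show that the error is of order
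\[
\sqrt{\frac{\log(nb_n)}{np_nb_n}},\qquad b_n=F'(D_n),
\]
which is the classical rate with $n$ replaced by $nb_n$, also inside the logarithm. Third, we show that consistency and normality hold up to the critical range given by $np_nF'(D_n^*)=\log(\e/p_n)$, and that no estimator is uniformly consistent beyond it. In the Bradley--Terry model the exact condition is $\e^{D_n}\log(\e/p_n)=o(np_n)$. In particular, the central limit theorem of \cite{SY} holds whenever $\e^{D_n}=o(n)$. In the Thurstone model the critical range is $[2\log\{np_n/\log(\e/p_n)\}]^{1/2}+o(1)$.

Section~\ref{sec:model} defines the estimator, and Section~\ref{sec:asym} states the main results. Section~\ref{sec:app} specializes them to the two classical models. Section~\ref{sec:fixed} treats fixed designs, and Section~\ref{sec:disc} contains a discussion. The theorems are proved in Section~\ref{sec:A} and the supporting lemmas in Section~\ref{sec:B}.

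\section{Moment estimation}\label{sec:model}

Subjects $i<j$ are compared $t_{ij}=t_{ji}$ times, where the $t_{ij}$ are independent $Bin(T,p_n)$ variables, $T$ is fixed and $t_{ii}=0$. Given the $t_{ij}$, the outcomes are independent and follow \eqref{model} with the true parameter $\beta^*$, which may depend on $n$. We normalize $\beta_0^*=0$. Throughout, $F$ is fixed and twice continuously differentiable, with $F'>0$ and $F''$ bounded.

Let $a_{ij}$ be the number of wins of $i$ over $j$, and let $a_i=\sum_ja_{ij}$. The moment estimator $\hb$, with $\hb_0=0$, solves
\begin{equation}\label{moment}
a_i=\sum_{j\ne i}t_{ij}F(\beta_i-\beta_j),\qquad i=1,\ldots,n.
\end{equation}
It is the MLE when $F$ is logistic.

Equations \eqref{moment} describe the critical points of the convex function $\sum_{i,j}a_{ij}\int_0^{\beta_j-\beta_i}F(s)\,ds$. If the comparison graph is connected, this function is strictly convex on $\{\beta_0=0\}$, so there is at most one solution. Its slope at infinity in the direction $\beta\neq0$ is $\sum_{i,j}a_{ij}(\beta_j-\beta_i)_+$, which is positive if the directed win--loss graph is strongly connected. Hence the condition of \cite{Ford} guarantees existence for every $F$ considered here. \cite{WPY} showed that it is necessary.

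\section{Asymptotic properties}\label{sec:asym}

Write $\pi_{ij}=\beta_i^*-\beta_j^*$. Let $L$ be the $(n+1)\times(n+1)$ Laplacian with edge weights $t_{ij}F'(\pi_{ij})$, that is,
\[
z^\top Lz=\sum_{i<j}t_{ij}F'(\pi_{ij})(z_i-z_j)^2 .
\]
Define
\[
v_i=\sum_jt_{ij}F'(\pi_{ij}),\qquad u_i=\sum_jt_{ij}F(\pi_{ij})F(-\pi_{ij}),
\]
and let $\bar L,\bar v_i,\bar u_i$ be the expectations of $L,v_i,u_i$. The letters $c$ and $C$ denote positive constants that depend at most on $F$ and $T$ and may change from line to line. Limit statements refer to arbitrary sequences of true parameters satisfying the stated conditions.

Let $\gamma_n\ge1$ and $\kappa_n\ge1$ be numbers such that, for all $i\ne j$,
\begin{subequations}\label{cond}
\begin{gather}
F(\pi_{ij})F(-\pi_{ij})\le\gamma_nF'(\pi_{ij}),\label{cond-a}\\
|F''(x)|\le\kappa_nF'(x)\quad\mbox{whenever }|x-\pi_{ij}|\le1/\kappa_n.\label{cond-b}
\end{gather}
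\end{subequations}
In the Bradley--Terry model, $\gamma_n=\kappa_n=1$ works for all merits. We say that the Laplacian of a connected weighted graph is \emph{of type $(\lambda,N)$}, where $\lambda>0$ and $N\ge3$, if its positive eigenvalues $\mu_k$ satisfy
\[
\min_k\mu_k\ge\lambda,\qquad\sum_k(\lambda/\mu_k)^2\le N .
\]
One can always take $N=n$, but $N$ can be much smaller when few eigenvalues are of order $\lambda$.

\subsection{Consistency}

We first extend each term of \eqref{moment} linearly outside a neighborhood of the truth, so that the modified equations always have a solution. A surrogate of a similar kind is used by \cite{HLX}. We then show that this solution concentrates around its mean, by bounding the total influence of the individual comparisons. The mean solves a Laplace equation whose sources are bounded by effective resistances, and we estimate it in an $\ell_r$-norm with $r\asymp\log N$. Effective resistances were used for ranking by \cite{HOS} and \cite{Chen}.

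\begin{theorem}\label{th:con}
Suppose that \eqref{cond} holds and that $\bar L$ is of type $(\lambda_n,N_n)$, where $N_n\to\infty$. If $\kappa_n^2\gamma_n\log N_n=o(\lambda_n)$, then, with probability tending to one, $\hb$ exists, is unique and satisfies
\[
\|\hb-\beta^*\|_\infty\le C\sqrt{\frac{\gamma_n\log N_n}{\lambda_n}}=o(1).
\]
\end{theorem}

To compare with \eqref{old}, let $b_{n0}=\min_{i,j}F'(\pi_{ij})$. As $F''$ is bounded, we may take $\kappa_n=\gamma_n=C/b_{n0}$, $\lambda_n=np_nb_{n0}$ and $N_n=n$. The condition becomes $np_nb_{n0}^4\gg\log n$. The rate becomes $b_{n0}^{-1}p_n^{-1/2}(\log n/n)^{1/2}$, in place of $b_{n0}^{-3}p_n^{-2}(\log n/n)^{1/2}$ in Theorem~1 of \cite{WPY}.

\subsection{Asymptotic normality of $\hb$}

For the limit distribution we remove one subject and compare the two fits, following the leave-one-out method of \cite{CFMW} and \cite{GSZ}. The bias is controlled by
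\[
K_n=\sum_{i=0}^n\Big\{\sum_{j=0}^nF'(\pi_{ij})\Big\}^{-1}.
\]
Clearly $K_n\le1/b_{n0}$. Grouping the merits into unit intervals also gives $K_n\le C(1+D_n)$.

\begin{theorem}\label{th:clt}
In addition to the conditions of Theorem~\ref{th:con}, suppose that $\kappa_n^2\gamma_n^2K_n=o(\lambda_n)$. Then, for fixed $k$,
\begin{equation}\label{clt}
\Sigma^{-1/2}(\hb_1-\beta_1^*,\ldots,\hb_k-\beta_k^*)^\top\stackrel{d}{\longrightarrow}N(0,I_k),
\qquad\Sigma_{ij}=\frac{\delta_{ij}u_i}{v_i^2}+\frac{u_0}{v_0^2},
\end{equation}
where $\delta_{ij}$ is the Kronecker delta.
\end{theorem}

With the crude choices above, the extra condition follows from $np_nb_{n0}^6\to\infty$. For bounded merits, both theorems therefore hold as soon as $np_n/\log n\to\infty$.

\begin{remark}
The labels are arbitrary, so \eqref{clt} applies to any prescribed set of $k+1$ subjects. By \eqref{cond-b} and \eqref{elem} below, substituting $\hb$ for $\beta^*$ changes $u_i$ and $v_i$ by factors $1+O(\kappa_n\|\hb-\beta^*\|_\infty)=1+o_p(1)$. Hence, whenever the conditions of Theorem~\ref{th:con} and the conclusion \eqref{clt} hold, the plug-in Wald interval for a merit difference has the correct asymptotic coverage.
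\end{remark}

\subsection{The critical range}

We now assume that $F'$ is log-concave. Then $h=-F''/F'$ is nondecreasing, and we put
\[
\alpha=\lim_{x\to\infty}h(x)\in(0,\infty].
\]
Let $\mathcal B(D)$ be the set of merit vectors with $\beta_0=0$ and range at most $D$, and let $b_n=F'(D_n)$. A subject is hardest to estimate when it lies near an end of the range and has few opponents of similar merit. There cannot be many such subjects, since they would be informative opponents for one another. The next lemma expresses this in terms of eigenvalues. The superscript $+$ denotes the pseudoinverse.

\begin{lemma}\label{lem:eig}
Let $F'$ be log-concave, $\beta^*\in\mathcal B(D_n)$ and $\lambda_n=np_nb_n\ge1$. Then \eqref{cond-a} holds with $\gamma_n=C$, and
\[
\tr(\bar L^+)^{1+\varepsilon}\le\frac{C}{\varepsilon p_n\lambda_n^\varepsilon},\qquad0<\varepsilon\le1 .
\]
Moreover, $\bar L$ is of type $(np_nb_n,\,Cnb_n)$.
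\end{lemma}

A finer analysis of the bias removes $K_n$ from the condition for normality.

\begin{theorem}\label{th:lc}
Let $F'$ be log-concave, $\beta^*\in\mathcal B(D_n)$ and $np_nb_n\to\infty$. Let $\kappa_n\ge1$ satisfy $h(D_n+1/\kappa_n)\le\kappa_n$.

(1) If $\kappa_n^2\log(nb_n)=o(np_nb_n)$, then, with probability tending to one, $\hb$ exists and
\begin{equation}\label{rate}
\|\hb-\beta^*\|_\infty\le C\sqrt{\frac{\log(nb_n)}{np_nb_n}}=o(1).
\end{equation}

(2) There is an absolute constant $A\ge2$ such that \eqref{clt} holds if $\kappa_n^A\log(nb_n)=o(np_nb_n)$.
\end{theorem}

Our main result shows that this theorem reaches the largest possible range, whatever the value of $A$. We say that uniform consistency is \emph{impossible on $\mathcal B(D_n)$} if there is an $\eta>0$ such that
\[
\limsup_{n\to\infty}\ \inf_{\widetilde\beta}\ \sup_{\beta^*\in\mathcal B(D_n)}\P(\|\widetilde\beta-\beta^*\|_\infty\ge\eta)\ge\frac14,
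\]
where the infimum is over all estimators.

\begin{theorem}\label{th:crit}
Let $F'$ be log-concave and $np_n/\log n\to\infty$. For large $n$, define $D_n^*>0$ by
\[
np_nF'(D_n^*)=\log(\e/p_n).
\]

(1) Suppose that $\alpha<\infty$. If $D_n^*-D_n\to\infty$, then $\hb$ is uniformly consistent and satisfies \eqref{clt} for all $\beta^*\in\mathcal B(D_n)$; moreover, \eqref{rate} holds and is the minimax rate when $D_n\ge1$. If $D_n^*-D_n\not\to\infty$, then uniform consistency is impossible on $\mathcal B(D_n)$.

(2) Suppose that $\alpha=\infty$, and fix $\varepsilon>0$. Then $\hb$ is uniformly consistent and satisfies \eqref{clt} for all $\beta^*\in\mathcal B(D_n^*-\varepsilon)$, while uniform consistency is impossible on $\mathcal B(D_n^*+\varepsilon)$.
\end{theorem}

\begin{remark}\label{rem:sparse}
The assumption $np_n/\log n\to\infty$ is necessary. Without it, uniform consistency is impossible on $\mathcal B(D)$ for every fixed $D>0$. This follows from the same proof and does not use log-concavity.
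\end{remark}

\section{Application to the Thurstone and Bradley--Terry models}\label{sec:app}

In the Thurstone model, $F'(x)=(2\pi)^{-1/2}\e^{-x^2/2}$ and $h(x)=x$, so $\alpha=\infty$. In the Bradley--Terry model, $F'(x)\asymp\e^{-|x|}$ and $h(x)=\tanh(x/2)$, so $\alpha=1$. Solving for $D_n^*$ gives the following.

\begin{corollary}
Let $np_n/\log n\to\infty$.

(1) In the Thurstone model, fix $\varepsilon>0$. The estimator $\hb$ is uniformly consistent and satisfies \eqref{clt} on $\mathcal B(D_n)$ if
\[
D_n\le\sqrt{2\log\frac{np_n}{\log(\e/p_n)}}-\varepsilon .
\]
Uniform consistency is impossible if $D_n$ exceeds the square root by $\varepsilon$.

(2) In the Bradley--Terry model, $\hb$ is uniformly consistent for all $\beta^*\in\mathcal B(D_n)$ if and only if
\[
\e^{D_n}\log(\e/p_n)=o(np_n).
\]
In that case it also satisfies \eqref{rate} and \eqref{clt}.
\end{corollary}

These thresholds concern the worst configuration, and Theorems~\ref{th:con} and~\ref{th:clt} allow much larger ranges for favorable ones. For example, take equally spaced Bradley--Terry merits on $[0,D_n]$ with $1\le D_n\le n$. Keeping only the edges within and between consecutive unit intervals, the Poincar\'e inequality on a path gives $\lambda_n=cnp_n/D_n^3$. Consistency then holds if $D_n^3\log n=o(np_n)$, and normality holds if also $D_n^4=o(np_n)$.

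\section{Extension to a fixed sparse design}\label{sec:fixed}

Theorem~\ref{th:con} is derived from the following finite-sample bound, in which the $t_{ij}$ are arbitrary fixed nonnegative integers.

\begin{theorem}\label{th:fixed}
Suppose that \eqref{cond} holds for the pairs with $t_{ij}>0$ and that $L$ is of type $(\lambda,N)$. There are absolute constants $c,C>0$ such that, if $\kappa_n^2\gamma_n\log N\le c\lambda$, then with probability at least $1-1/N$ the estimator exists, is unique and satisfies
\[
\|\hb-\beta^*\|_\infty\le C\sqrt{\gamma_n\log N/\lambda}.
\]
\end{theorem}

In the design of \cite{YYX}, any two subjects have at least $\tau_nn$ common opponents. Summing $(z_i-z_j)^2\le2(z_i-z_l)^2+2(z_l-z_j)^2$ over all pairs and their common opponents $l$ shows that we may take $\lambda=c\tau_nnb_{n0}$. Thus $n\tau_nb_{n0}^4\gg\log n$ suffices for consistency, whereas Theorem~3 of \cite{WPY} requires $n\tau_n^4b_{n0}^{12}\gg\log n$.

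\section{Summary and discussion}\label{sec:disc}

For a log-concave density, the sparsity and the range of merits enter the theory through the comparison of $np_nF'(D_n)$ with $\log(\e/p_n)$. The moment estimator uses only the numbers of wins and need not be efficient. Nevertheless, it reaches the critical range that limits all estimators, and it is asymptotically normal below that range.

Three questions remain open here. When $\alpha=\infty$, we have not described the transition inside the window $D_n^*+o(1)$, and we do not claim that \eqref{rate} is minimax. Our lower bounds concern uniform consistency, so a single coordinate might remain asymptotically normal somewhat further. Finally, we have not determined the sharp conditions for densities that are not log-concave.

\section{Appendix A}\label{sec:A}

We drop the subscript $n$ from $p,D,D^*,\kappa,\gamma,\lambda,N$ and $K$. A vector is \emph{centered} if its entries sum to zero. For a positive semidefinite matrix $P$, let $\|z\|_P^2=z^\top Pz$. Expectation and variance given the $t_{ij}$ are written $\E^*$ and $\Var^*$.

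\subsection{Preliminaries}

We use three published results.

(R1) [\cite{BLM}, Theorems 3.1 and 4.10.] Let $Z$ be a bounded function of independent variables $Y_e$. Then $\Var Z\le\sum_e\E\Var_eZ$, where the subscript $e$ means that only $Y_e$ is integrated. If $Z>0$, the same inequality holds for $\Ent Z=\E(Z\log Z)-\E Z\log\E Z$.

(R2) [\cite{Tropp}, Lemma 3.4.] For independent bounded random symmetric matrices $X_k$, we have $\E\,\tr\exp(\sum_kX_k)\le\tr\exp(\sum_k\log\E\,\e^{X_k})$.

(R3) [\cite{Tsy}, Theorem 2.5, with constant $1/16$.] Let $M\ge2$, and let $P_0,\ldots,P_M$ be laws whose parameters are pairwise at distance at least $\eta$. If the Kullback--Leibler divergences satisfy $\mathrm{KL}(P_j\|P_0)\le(\log M)/16$ for all $j$, then every estimator has error at least $\eta/2$ with probability at least $1/4$ under some $P_j$.

We also need the elementary inequalities
\begin{equation}\label{elem}
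F'(x)^2\le CF(x)F(-x),\qquad F'(\pi_{ij})\le6\kappa F(\pi_{ij})F(-\pi_{ij}).
\end{equation}
For the first, minimize over $s$ in $0\le F(x+s)\le F(x)+sF'(x)+Cs^2$, and use the symmetry of $F$. For the second, \eqref{cond-b} gives $F'\ge F'(\pi_{ij})/3$ within distance $1/\kappa$ of $\pi_{ij}$. Hence both $F(\pi_{ij})$ and $F(-\pi_{ij})$ are at least $F'(\pi_{ij})/(3\kappa)$, and one of them is at least $1/2$.

\subsection{Proofs of Theorems \ref{th:fixed} and \ref{th:con}}

Fix a connected design, and index the individual comparisons by $e$, each with an orientation $(i,j)$. Let $\bb_e\in\R^{n+1}$ have entry $1$ at $i$, entry $-1$ at $j$ and zeros elsewhere. Let $Y_e$ indicate that $i$ wins. Put
\[
\nabla_ez=\bb_e^\top z,\qquad\omega_e=F'(\pi_{ij}),\qquad\xi_e=Y_e-F(\pi_{ij}),\qquad R_e=\bb_e^\top L^+\bb_e .
\]
Then $L=\sum_e\omega_e\bb_e\bb_e^\top$. If $L$ is of type $(\lambda,N)$, the effective resistance $R_e$ is at most $2/\lambda$.

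Let $[s]$ be the point of $[-1/\kappa,1/\kappa]$ nearest to $s$, and define $f_e(z)=\int_0^zF'(\pi_{ij}+[s])\,ds$. By \eqref{cond-b},
\begin{equation}\label{f}
\omega_e/3\le f_e'\le3\omega_e,\qquad|f_e'(y)-f_e'(z)|\le3\kappa\omega_e|y-z| .
\end{equation}
The map $\Psi(z)=\sum_ef_e(\nabla_ez)\bb_e$ does not depend on the orientations. It is a gradient, and
\begin{equation}\label{mono}
(y-z)^\top\{\Psi(y)-\Psi(z)\}\ge\tfrac13\|y-z\|_L^2 .
\end{equation}
Hence there is a unique centered vector $x$ with
\begin{equation}\label{sur}
\Psi(x)=\sum_e\xi_e\bb_e .
\end{equation}
If $\|x\|_\infty\le1/(2\kappa)$, the truncation is inactive, and $\hb_i=\beta_i^*+x_i-x_0$ is the solution of \eqref{moment}. Let $m=\E^*x$. The constants in the next two lemmas are absolute.

\begin{lemma}\label{lem:fluct}
Let $L$ be of type $(\lambda,N)$ with $\lambda\ge54\kappa$. For every vector $\psi$, we have $\Var^*(\psi^\top x)\le36\gamma\|\psi\|_{L^+}^2$ and
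\[
\log\E^*\exp\{\theta\psi^\top(x-m)\}\le C\gamma\theta^2\|\psi\|_{L^+}^2\quad\mbox{whenever }|\theta|\,\|\psi\|_{L^+}\le\sqrt\lambda .
\]
\end{lemma}

By this lemma, \eqref{f} and a Taylor expansion at $\nabla_em$, we have $|\E^*f_e(\nabla_ex)-f_e(\nabla_em)|\le54\kappa\gamma\omega_eR_e$. Write $f_e(\nabla_em)=\tilde\omega_e\nabla_em$, where
\begin{equation}\label{tilde}
\omega_e/3\le\tilde\omega_e\le3\omega_e,\qquad|\tilde\omega_e-\omega_e|\le2\kappa\omega_e|\nabla_em|,
\end{equation}
and let $\tilde L=\sum_e\tilde\omega_e\bb_e\bb_e^\top$. Taking expectations in \eqref{sur} gives
\begin{equation}\label{mean}
\tilde Lm=\sum_e\omega_e\rho_e\bb_e\qquad\mbox{for some }|\rho_e|\le54\kappa\gamma R_e .
\end{equation}

\begin{lemma}\label{lem:bias}
Under the conditions of Lemma~\ref{lem:fluct}, let $E$ be a set of comparisons, and let $z$ be the centered solution of $\tilde Lz=\sum_{e\in E}\omega_e\rho_e\bb_e$. For real $r\ge2$ and $s>0$,
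\[
\|z\|_r\le\frac{Cr\kappa\gamma}{\sqrt\lambda}\Big(\sum_{e\in E}\omega_eR_e^{1+r/2}\Big)^{1/r},
\qquad\sum_e\omega_eR_e^{1+s}\le2^s\,\tr(L^+)^s .
\]
\end{lemma}

For $r\ge4$ we have $\tr(L^+)^{r/2}\le N\lambda^{-r/2}$. The choices $r=4+\log N$ and $r=2$ therefore give
\begin{equation}\label{mbound}
\|m\|_\infty\le\frac{C\kappa\gamma\log N}{\lambda},\qquad\|m\|_2^2\le\frac{C\kappa^2\gamma^2\,\tr L^+}{\lambda}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
For small $c$, the assumption implies $\lambda\ge54\kappa$ and $\lambda\ge\log N$. Let $\zeta_i=(\lambda L^+_{ii})^{1/2}\in(0,1]$, so that $\sum_i\zeta_i^4\le\lambda^2\tr(L^+)^2\le N$. Apply Lemma~\ref{lem:fluct} to the $i$th coordinate with $\theta=\pm\{\log N/(\gamma L_{ii}^+)\}^{1/2}$. With $C$ as in that lemma,
\[
\P\Big(|x_i-m_i|>(C+7)\sqrt{\gamma\log N/\lambda}\Big)\le2\exp\Big\{C\log N-\frac{(C+7)\log N}{\zeta_i}\Big\}\le\frac{2\e^{-4/\zeta_i}}{N^3}\le\frac{2\zeta_i^4}{N^3}.
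\]
These probabilities sum to at most $1/N$. By \eqref{mbound} and the assumption, $\|m\|_\infty\le C(\gamma\log N/\lambda)^{1/2}$. Thus, with probability at least $1-1/N$,
\begin{equation}\label{xbound}
\|x\|_\infty\le C\sqrt{\gamma\log N/\lambda}.
\end{equation}
The right side is at most $1/(2\kappa)$ when $c$ is small, and the theorem follows.
\end{proof}

We return to the random design. Let $G$ be the event that $L-\bar L/2$ is positive semidefinite.

\begin{lemma}\label{lem:graph}
If $\bar L$ is of type $(\lambda,N)$ with $\lambda\ge C$, then $\P(G^c)\le N\e^{-c\lambda}$, and for every $i$,
\[
\bar v_i\ge\lambda/2,\qquad\bar v_i\ge cp\sum_{j=0}^nF'(\pi_{ij}),\qquad\bar L_{ii}^+\le C/\bar v_i .
\]
\end{lemma}

On $G$, each ordered eigenvalue of $L$ is at least half the corresponding eigenvalue of $\bar L$. Also $2\bar L^+-L^+$ is positive semidefinite, so a comparison $e$ between $i$ and $j$ satisfies
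\begin{equation}\label{res}
R_e\le2\bb_e^\top\bar L^+\bb_e\le C(1/\bar v_i+1/\bar v_j).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:con}]
By Lemma~\ref{lem:graph}, $\P(G)\to1$. On $G$, the matrix $L$ is of type $(\lambda/2,N)$. Apply Theorem~\ref{th:fixed} conditionally on the design.
\end{proof}

\subsection{Proof of Theorem \ref{th:clt}}

Assume the conditions of Theorem~\ref{th:con} and fix a subject $i$. A superscript $\circ$ marks the objects constructed after deleting $i$ and its comparisons. Thus $G^\circ$, $x^\circ$ and $m^\circ$ are independent of the comparisons involving $i$. For $j\ne i$, put $w_j=TpF'(\pi_{ij})$.

If $z$ is centered and $z_i=0$, then $z^\top\bar L^\circ z=z^\top\bar Lz-\sum_jw_jz_j^2\ge z^\top\bar Lz/2$ for large $n$. By Cauchy interlacing, $\bar L^\circ$ is of type $(\lambda/2,N)$. Its diagonal entries are at least $\bar v_j/2$. Hence $\P(G^\circ)\to1$, and all preceding bounds apply to the reduced system on $G^\circ$. We work on $G\cap G^\circ$, and define
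\[
J=\sum_{j\ne i}\frac{w_j}{\bar v_j},\qquad X=\sum_{j\ne i}w_j(m_j^\circ)^2 .
\]
From \eqref{elem} and Lemma~\ref{lem:graph},
\begin{equation}\label{ubar}
\|w\|_2^2\le Cp\bar u_i,\qquad\bar u_i\ge\frac{\bar v_i}{6\kappa}\ge\frac{\lambda}{12\kappa}\to\infty .
\end{equation}
Since $\Var\,u_i\le C\bar u_i$, we also have $u_i/\bar u_i\to1$ in probability.

\begin{lemma}\label{lem:loo}
Assume the conditions of Theorem~\ref{th:con}. Then \eqref{clt} holds provided that, for each $i=0,\ldots,k$,
\begin{equation}\label{three}
w^\top m^\circ=o_p(\bar u_i^{1/2}),\qquad\gamma J+X=o_p(\lambda),\qquad\kappa(\gamma J+X)=o_p(\bar u_i^{1/2}).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:clt}]
Lemma~\ref{lem:graph} gives $\sum_j1/\bar v_j\le CK/p$. By \eqref{mbound} and the diagonal bound of Lemma~\ref{lem:graph},
\[
p\|m^\circ\|_2^2\le C\kappa^2\gamma^2K/\lambda=o(1),\qquad\kappa\|m^\circ\|_\infty=o(1).
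\]
It follows from \eqref{ubar} that $\sum_jw_j|m_j^\circ|=o(\bar u_i^{1/2})$. Moreover, $X\le Cp\|m^\circ\|_2^2=o(1)$ and $\kappa X\le\kappa\|m^\circ\|_\infty\sum_jw_j|m^\circ_j|=o(\bar u_i^{1/2})$. Finally, $J\le CK$ and
\[
J\le\|w\|_2\Big(\sum_j\bar v_j^{-2}\Big)^{1/2}\le C(\bar u_iK/\lambda)^{1/2}.
\]
Hence $\gamma J=o(\lambda)$ and $\kappa\gamma J=o(\bar u_i^{1/2})$. This verifies \eqref{three}.
\end{proof}

\subsection{Proofs of Theorems \ref{th:lc} and \ref{th:crit}}

For a log-concave density, put $q(x)=F'(x)/F'(0)$. The function $-\log q$ is even, convex and unbounded, and it vanishes at zero. Thus $q$ is nonincreasing on $[0,\infty)$, and
\begin{equation}\label{q}
q(x+y)\le q(x)q(y),\qquad q(x)\le C\e^{-cx},\qquad x,y\ge0 .
\end{equation}
Only differences of merits enter the upper bounds, so we translate the merits into $[0,D]$ when proving them. The following lemma bounds the bias near any given merit level.

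\begin{lemma}\label{lem:local}
Assume the conditions of Theorem~\ref{th:lc}(1), and let $\lambda=npb_n$ and $N=Cnb_n$. There is an absolute constant $A_0\ge0$ such that, for any deterministic $t=t_n\in[0,D]$,
\[
p\sum_j\frac{q(t-\beta_j^*)}{\bar v_j}\le C\kappa^{A_0},\qquad
p\sum_jq(t-\beta_j^*)\,m_j^2=O_p\Big(\frac{\kappa^{A_0}\log N}{\lambda}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:lc}]
Condition \eqref{cond-b} holds because $h$ is odd and nondecreasing. Part (1) now follows from Lemma~\ref{lem:eig} and Theorem~\ref{th:con}.

For part (2), take $A=2A_0+3$ and apply Lemma~\ref{lem:local} to the system without subject $i$, with $t=\beta_i^*$. It gives $X=O_p(\kappa^{A_0}\log N/\lambda)$ and $\gamma J+X=O_p(\kappa^{A_0})$. By the Cauchy--Schwarz inequality and \eqref{ubar},
\[
|w^\top m^\circ|\le(\bar v_iX)^{1/2}\le(6\kappa X\bar u_i)^{1/2}=o_p(\bar u_i^{1/2}).
\]
The other two conditions in \eqref{three} follow from $\bar u_i\ge\lambda/(12\kappa)$ and $\kappa^{A}=o(\lambda)$.
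\end{proof}

\begin{proof}[Proof of Theorem \ref{th:crit}]
Since $np/\log(\e/p)\to\infty$, we have $D^*\to\infty$. Write $\lambda=npF'(D)$, so that $\log(nb_n)=\log\lambda+\log(1/p)$.

\emph{Below the critical range.} If $\alpha<\infty$, take $\kappa=\max(1,\alpha)$. By \eqref{q}, $\lambda/\log(\e/p)\ge1/q(D^*-D)\to\infty$, and both parts of Theorem~\ref{th:lc} apply.

If $\alpha=\infty$, take $D=D^*-\varepsilon$ and $\kappa=h(D^*-\varepsilon/2)\to\infty$. Then $h(D+1/\kappa)\le\kappa$ for large $n$. Integrating $h$ over $[D^*-\varepsilon/2,D^*]$ gives $\lambda\ge\e^{\varepsilon\kappa/2}\log(\e/p)$. Hence
\[
\frac{\kappa^A\log(nb_n)}{\lambda}\le\kappa^A(\lambda^{-1/2}+\e^{-\varepsilon\kappa/2})\le2\kappa^A\e^{-\varepsilon\kappa/4}\to0,
\]
and Theorem~\ref{th:lc} applies again.

\emph{Lower bounds.} Let $2\le M\le n$, $y\ge0$ and $0<\eta\le1$. Under $P_0$, give subjects $1,\ldots,M$ merit $y$ and all others merit $0$. Under $P_j$, raise the merit of subject $j$ by $\eta$. These vectors lie in $\mathcal B(y+\eta)$ and are $\eta$ apart in the $\ell_\infty$-norm. Bounding each Bernoulli divergence by the chi-square divergence gives
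\begin{equation}\label{KL}
\mathrm{KL}(P_j\|P_0)\le Tp\{n\chi(y)+M\chi(0)\},\qquad\chi(s)=\frac{\{F(s+\eta)-F(s)\}^2}{F(s)F(-s)}.
\end{equation}
Here $\chi(0)\le C\eta^2$. By (R3), it suffices to make the bound in \eqref{KL} at most $(\log M)/16$.

For the impossibility statements take $M=\lceil2/p\rceil$, so that $pM\le3$ and $\log M\ge\frac12\log(\e/p)$. If $\alpha=\infty$, take $y=D^*$. Then $\chi(y)\le2F(-y)\le2F'(y)/h(y)$, so $np\chi(y)=o(\log(\e/p))$. A small constant $\eta\le\varepsilon$ works.

If $\alpha<\infty$, then $F(-y)\ge F'(y)/\alpha$, and hence $\chi(y)\le2\alpha\eta^2F'(y)$. Suppose that $D\ge D^*-C_0$ along a subsequence, where $C_0\ge0$, and take $y=D^*-C_0-1$. Then $np\chi(y)\le2\alpha\e^{\alpha(C_0+1)}\eta^2\log(\e/p)$, and again a small constant $\eta$ works.

For the minimax rate in part (1), take $M=\lceil nq(D)\rceil$, $\eta=c_0\{\log(nb_n)/\lambda\}^{1/2}$ and $y=D-\eta$. The bound in \eqref{KL} is at most $C\lambda\eta^2\le Cc_0^2\log M$, so a small $c_0$ works. For Remark~\ref{rem:sparse}, take $M=n$, $y=0$ and a small constant $\eta$, along a subsequence with $np=O(\log n)$.
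\end{proof}

\section{Appendix B}\label{sec:B}

Write $\bar w_{ij}=TpF'(\pi_{ij})$ for $i\ne j$, and $\bar w_{ii}=0$.

\subsection{Proof of Lemma \ref{lem:eig}}

\begin{proof}
For $x\ge0$, \eqref{q} gives $F(-x)\le F'(x)\int_0^\infty q(y)\,dy$, which proves \eqref{cond-a}. All edge weights of $\bar L$ are at least $\lambda/n$, so its positive eigenvalues are at least $\lambda$.

Let $d_i=\min(\beta_i^*,D-\beta_i^*)$. Every weight at $i$ is at least $pF'(D-d_i)\ge pb_n/q(d_i)$. For centered $z$ we have $\sum_j(z_i-z_j)^2\ge nz_i^2$, and therefore
\[
z^\top\bar Lz\ge c\lambda\sum_i\e^{cd_i}z_i^2 .
\]
For integers $0\le\ell\le D$, let $n_\ell$ be the number of merits in $[\ell,\ell+1)$. Keeping only the edges within these groups gives
\[
z^\top\bar Lz\ge c\sum_\ell pn_\ell\sum_{i:\,\beta_i^*\in[\ell,\ell+1)}(z_i-\bar z_\ell)^2,
\]
where $\bar z_\ell$ is the group mean. Put $\lambda_\ell=\lambda\e^{c\min(\ell,D-\ell)}$. Adding the two bounds, $z^\top\bar Lz\ge cz^\top Pz$ for centered $z$, where $P$ is block diagonal. The block of a nonempty group has the eigenvalue $\lambda_\ell$ once and the eigenvalue $\lambda_\ell+pn_\ell$ with multiplicity $n_\ell-1$. By the minimax principle and $\lambda_\ell\ge1\ge p$,
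\[
\tr(\bar L^+)^{1+\varepsilon}\le C\sum_\ell\Big\{\lambda_\ell^{-1-\varepsilon}+\frac{n_\ell}{(\lambda_\ell+pn_\ell)^{1+\varepsilon}}\Big\}\le\frac Cp\sum_\ell\lambda_\ell^{-\varepsilon}\le\frac{C}{\varepsilon p\lambda^\varepsilon}.
\]
The case $\varepsilon=1$ gives $\lambda^2\tr(\bar L^+)^2\le Cnb_n$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:fluct}}

\begin{proof}
Fix the outcomes, and let $\Delta^e$ be the change in $x$ when $Y_e$ is reversed. Then $\Psi(x+\Delta^e)-\Psi(x)=\pm\bb_e$, and \eqref{mono} gives
\begin{equation}\label{one}
\|\Delta^e\|_L^2\le9R_e\le18/\lambda .
\end{equation}
Let $\Theta<\infty$ be the smallest number such that $\sum_e\omega_e(\psi^\top\Delta^e)^2\le\Theta\|\psi\|_{L^+}^2$ for all $\psi$. We claim that $\Theta\le36$.

Let $H$ be the Jacobian of $\Psi$ at $x$, and put $g=H^+\psi$. By \eqref{f}, $\|g\|_L^2\le9\|\psi\|_{L^+}^2$. Expanding $\Psi(x+\Delta^e)$ at $x$ and multiplying by $g$ gives
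\[
|\psi^\top\Delta^e|\le|\nabla_eg|+\frac{3\kappa}2\sum_{e'}\omega_{e'}|\nabla_{e'}g|(\nabla_{e'}\Delta^e)^2 .
\]
By the Cauchy--Schwarz inequality and \eqref{one},
\[
(\psi^\top\Delta^e)^2\le2(\nabla_eg)^2+\frac{81\kappa^2}{\lambda}\sum_{e'}\omega_{e'}(\nabla_{e'}g)^2(\nabla_{e'}\Delta^e)^2 .
\]
Multiply by $\omega_e$ and sum over $e$. The definition of $\Theta$, applied to $\bb_{e'}$, gives $\sum_e\omega_e(\nabla_{e'}\Delta^e)^2\le2\Theta/\lambda$. We obtain
\[
\Theta\le9(2+162\kappa^2\Theta/\lambda^2)\le18+\Theta/2,
\]
which proves the claim for every vector of outcomes.

Let $Z=\psi^\top x$ and $\partial_eZ=|\psi^\top\Delta^e|$, which does not depend on $Y_e$. By \eqref{cond-a} and the claim, $\sum_e\Var(Y_e)(\partial_eZ)^2\le36\gamma\|\psi\|_{L^+}^2$. The variance bound follows from (R1).

For the exponential bound we use the entropy method for Bernoulli measures, as in \cite{BL}. Jensen's inequality gives
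\[
\Ent_e(\e^{\theta Z})\le\mathrm{Cov}_e(\e^{\theta Z},\theta Z)\le\Var(Y_e)\,\theta^2(\partial_eZ)^2\,\e^{|\theta|\partial_eZ}\,\E_e\e^{\theta Z}.
\]
In the stated range of $\theta$, \eqref{one} gives $|\theta|\partial_eZ\le\sqrt{18}$. Hence $\Ent(\e^{\theta Z})\le C\gamma\theta^2\|\psi\|_{L^+}^2\E^*\e^{\theta Z}$ by (R1). This says that the derivative of $\theta^{-1}\log\E^*\e^{\theta Z}$ is at most $C\gamma\|\psi\|_{L^+}^2$. Integrating from zero completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:bias}}

\begin{proof}
We test the equation with a power of its solution, a device going back to \cite{Moser}. Truncation at the median is also used by \cite{HLX} and \cite{YM}.

After dividing by $54\kappa\gamma$, we may assume that $|\rho_e|\le R_e$. Let $y=(z-\mathrm{med}(z))_+$, and let $y_e$ be the smaller value of $y$ at the two ends of $e$. Put
\[
\mathcal E=\sum_e\omega_e\nabla_ey\,\nabla_e(y^{r-1}),\qquad S=\Big(\sum_{e\in E}\omega_eR_e^{1+r/2}\Big)^{1/r}.
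\]
Multiplying the equation by $y^{r-1}$ gives $\mathcal E/3\le\sum_{e\in E}\omega_eR_e|\nabla_e(y^{r-1})|$. The terms with $|\nabla_ey|\ge6R_e$ contribute at most $\mathcal E/6$. Applying the mean value theorem to the other terms, we get
\begin{equation}\label{Eup}
\mathcal E\le36(r-1)\sum_{e\in E}\omega_eR_e^2(y_e+6R_e)^{r-2}.
\end{equation}

For a set $U$ of subjects, let $L_U$ be the part of $L$ formed by the comparisons within $U$. As $L-L_U$ is positive semidefinite, we have the following form of Foster's theorem:
\[
\sum_{e\mbox{\scriptsize\ within }U}\omega_eR_e=\tr(L^+L_U)\le\mathrm{rank}(L_U)\le|U| .
\]
Integrating over the level sets of $y^r$ gives $\sum_e\omega_eR_ey_e^r\le\|y\|_r^r$. Also $\sum_{e\in E}\omega_eR_e^{1+r}\le(2/\lambda)^{r/2}S^r$. The H\"older and Minkowski inequalities, with weights $\omega_eR_e$, now turn \eqref{Eup} into
\[
\mathcal E\le36(r-1)S^2\big(\|y\|_r+9S/\sqrt\lambda\big)^{r-2}.
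\]

On the other hand, $(s-t)(s^{r-1}-t^{r-1})\ge4(r-1)r^{-2}(s^{r/2}-t^{r/2})^2$ for $s,t\ge0$. At least half the entries of $y^{r/2}$ vanish, so centering this vector preserves at least half of its squared norm. Thus $\mathcal E\ge2(r-1)r^{-2}\lambda\|y\|_r^r$. With $\eta=S/\sqrt\lambda$, we have shown that
\[
\|y\|_r^r\le18r^2\eta^2(\|y\|_r+9\eta)^{r-2}.
\]
If $\|y\|_r>9r\eta$, this gives $\|y\|_r^2\le18\e r^2\eta^2$, a contradiction. So $\|y\|_r\le9r\eta$, and the same argument applies to $-z$. Passing from the median to the mean costs a factor of at most two. This proves the first inequality.

For the second, apply Jensen's inequality to the spectral measure of $L^+$ at the unit vector $\bb_e/\sqrt2$. It gives $R_e^{1+s}\le2^s\bb_e^\top(L^+)^{1+s}\bb_e$. Multiply by $\omega_e$ and sum over $e$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:graph}}

\begin{proof}
Let $e$ run over all $T\binom{n+1}2$ potential comparisons, and let $Z_e$ indicate that $e$ takes place. We work on the space of centered vectors. Put $\theta=1/(4\sup F')$ and $X_e=\theta(p/2-Z_e)\omega_e\bb_e\bb_e^\top$. For $0\le s\le1/2$,
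\[
\log\E\,\e^{s(p/2-Z_e)}\le ps/2-p(1-\e^{-s})\le-ps/4 .
\]
We use this with $s=2\theta\omega_e$. By (R2) and the monotonicity of the trace exponential,
\[
\P(G^c)\le\E\,\tr\e^{\theta(\bar L/2-L)}\le\sum_k\e^{-\theta\mu_k/4}\le N\e^{-\theta\lambda/4}.
\]
The last step uses that $\mu^2\e^{-\theta\mu/4}$ decreases for $\mu\ge8/\theta$.

Evaluating $\bar L$ at the $i$th coordinate vector gives $\bar v_i\ge\lambda n/(n+1)\ge\lambda/2$. Hence $pF'(0)\le C\bar v_i$, which gives the second lower bound on $\bar v_i$. Finally, for centered $z$,
\[
\bar v_iz_i^2\le2\sum_j\bar w_{ij}(z_i-z_j)^2+2\sum_j\bar w_{ij}z_j^2\le2\|z\|_{\bar L}^2+C\|z\|_2^2\le C\|z\|_{\bar L}^2 .
\]
The last assertion follows, since $\bar L_{ii}^+$ is the supremum of $z_i^2/\|z\|_{\bar L}^2$ over nonzero centered $z$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:loo}}

\begin{proof}
Orient each comparison $e$ involving $i$ as $(i,j)$, where $j=j(e)$ is the opponent. Let $y_j=x_j+x_i/n$ for all $j$, so that $\sum_{j\ne i}y_j=0$. Extend $x^\circ$ by $x_i^\circ=0$, and put
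\[
\Delta=(y_j-x_j^\circ)_{j\ne i},\qquad Q=\sum_{e\ni i}\omega_e(x_j^\circ)^2 .
\]
By Lemmas~\ref{lem:fluct} and~\ref{lem:graph}, the expectation of $Q$ given the reduced design is at most $C\gamma J+X$. So \eqref{three} gives $Q=o_p(\lambda)$ and $\kappa Q=o_p(\bar u_i^{1/2})$.

We first show that $\|\Delta\|_2=o_p(1)$. The full and reduced versions of \eqref{sur} give
\[
\Psi(y)-\Psi(x^\circ)=\sum_{e\ni i}\{\xi_e-f_e(-x_j^\circ)\}\bb_e .
\]
Multiply by $y-x^\circ$, and use \eqref{f}, \eqref{mono} and the spectral gap of $L^\circ$. This yields
\[
\lambda\|\Delta\|_2^2\le4\|y-x^\circ\|_L^2\le C\Big\|\sum_{e\ni i}\xi_e\bb_e\Big\|_{L^+}^2+CQ .
\]
The conditional expectation of the squared norm on the right is at most $\gamma\sum_{e\ni i}\omega_eR_e$. By \eqref{res}, this is $O_p(\gamma+\gamma J)=o_p(\lambda)$. Hence $\|\Delta\|_2=o_p(1)$.

The $i$th equation in \eqref{sur} reads $\sum_{e\ni i}f_e(y_i-y_j)=a_i-\E^*a_i$. As $\kappa\|y\|_\infty=o_p(1)$ by \eqref{xbound}, it follows from \eqref{f} that
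\begin{equation}\label{ith}
a_i-\E^*a_i=\{1+o_p(1)\}v_ix_i+\sum_{e\ni i}f_e(-y_j).
\end{equation}
Let $\hat w_j=t_{ij}F'(\pi_{ij})$. Then $\E\hat w=w$, and $\E\|\hat w\|_2^2\le C\bar u_i$ by \eqref{elem}. By \eqref{f}, the last sum in \eqref{ith} is bounded in absolute value by
\[
|\hat w^\top(x^\circ-m^\circ)|+|(\hat w-w)^\top m^\circ|+|w^\top m^\circ|+3\|\hat w\|_2\|\Delta\|_2+2\kappa Q .
\]
Given the design, the first term has second moment at most $C\gamma\|\hat w\|_2^2/\lambda$, by Lemma~\ref{lem:fluct}. Given the reduced design, the second has second moment at most $C\bar u_i\|m^\circ\|_\infty^2=o(\bar u_i)$, by \eqref{mbound}. Thus all five terms are $o_p(\bar u_i^{1/2})$, and
\[
\frac{v_ix_i}{u_i^{1/2}}=\frac{a_i-\E^*a_i}{u_i^{1/2}}+o_p(1),\qquad i=0,\ldots,k .
\]

With probability tending to one, $\hb_i-\beta_i^*=x_i-x_0$. The left side of \eqref{clt} is then the image of $(v_ix_i/u_i^{1/2})_{i=0}^k$ under a matrix that depends only on the design and has orthonormal rows. Given the design, consider any linear combination of the variables $(a_i-\E^*a_i)/u_i^{1/2}$ whose coefficients form a unit vector. It is a sum of independent centered terms, each bounded by $2\max_{i\le k}u_i^{-1/2}=o_p(1)$. Its variance is $1+o_p(1)$, because two subjects share at most $T$ comparisons. The Lindeberg theorem and the Cram\'er--Wold device give \eqref{clt}.
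\end{proof}

\subsection{Proof of Lemma \ref{lem:local}}

\begin{proof}
In this proof, $\lesssim$ allows a factor $C\kappa^a$ with an absolute exponent $a$. The indices $\ell,k,o$ run over the multiples of $1/\kappa$ in $[0,D]$. Let
\[
I_\ell=\{i:\ell\le\beta_i^*<\ell+1/\kappa\},\qquad n_\ell=|I_\ell|,
\]
and let $\nu_\ell$ be the uniform probability vector on $I_\ell$ when this group is nonempty. We have $|(\log q)'|\le\kappa$ on $[-D,D]$. Hence, for $i\in I_\ell$, $j\ne i$ and every $k$,
\begin{equation}\label{bins}
\bar w_{ij}\asymp p\,q(\ell-\beta_j^*),\qquad\bar v_i\ge cpn_kq(\ell-k),\qquad\sum_{i\in I_\ell}1/\bar v_i\le C/p,
\end{equation}
where the last two bounds use Lemma~\ref{lem:graph}. The first assertion follows from \eqref{bins} and $\sum_\ell q(t-\ell)\lesssim1$. We prove the second in two parts.

\medskip
\noindent\emph{Part I: a bound on electrical flows.} For a centered vector $\varphi$ and $g=\bar L^+\varphi$, define the seminorm
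\[
B(\varphi)=\sum_i\frac1{\bar v_i}\sum_j\bar w_{ij}|g_i-g_j| .
\]
Let $\nu$ be the uniform probability vector on all subjects. We show that every nonempty group satisfies
\begin{equation}\label{flow}
B(\nu_k-\nu)\lesssim(\lambda pn_k)^{-1/2}.
\end{equation}

Since $\sum_\ell\{1+\min(\ell,D-\ell)\}^{-2}\lesssim1$, there is a group $I_o$ with $n_o\gtrsim n\{1+\min(o,D-o)\}^{-2}$. Put $d_k=D-k$ if $k\ge o$, and $d_k=k$ otherwise. It suffices to prove
\begin{equation}\label{flow2}
B(\nu_k-\nu_o)\lesssim\e^{-cd_k}(\lambda pn_k)^{-1/2}+(\lambda pn)^{-1/2}.
\end{equation}
Indeed, averaging \eqref{flow2} with weights $n_k/(n+1)$ gives $B(\nu-\nu_o)\lesssim(\lambda pn)^{-1/2}$, and \eqref{flow} follows from the triangle inequality.

We treat $k>o$; the case $k<o$ is symmetric and $k=o$ is trivial. Let $\varphi=\nu_k-\nu_o$ and $\Gamma=pn_oq(k-o)$. By \eqref{q}, $q(D)\le q(o)q(k-o)q(d_k)$. The choice of $o$ therefore gives
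\begin{equation}\label{Gamma}
\Gamma\gtrsim\lambda(1+o)^{-2}\e^{co}\e^{cd_k}\gtrsim\lambda\e^{cd_k}.
\end{equation}

For any level $y$, summing $\bar Lg=\varphi$ over $\{j:g_j>y\}$ gives
\[
\sum_{i:\,g_i\le y}\ \sum_{j:\,g_j>y}\bar w_{ij}(g_j-g_i)\le1 .
\]
Take $y=y_\ell$, a median of $g$ on a nonempty $I_\ell$, and keep only the terms with $i\in I_\ell$. Doing the same for $-g$ and using \eqref{bins}, we obtain
\begin{equation}\label{cut}
pn_\ell\sum_jq(\ell-\beta_j^*)|g_j-y_\ell|\le C .
\end{equation}
Together with the identity
\begin{equation}\label{harm}
\bar v_i(g_i-y_\ell)=\varphi_i+\sum_j\bar w_{ij}(g_j-y_\ell),
\end{equation}
this shows that the flow through each group is bounded:
\begin{equation}\label{through}
\sum_{i\in I_\ell}\sum_j\bar w_{ij}|g_i-g_j|\le C .
\end{equation}
We now split the sum defining $B(\varphi)$ according to the group $I_\ell$ that contains $i$.

\emph{Case 1: $o\le\ell\le k$.} By \eqref{bins} and \eqref{through}, group $\ell$ contributes at most
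\[
C/\max\{pn_kq(k-\ell),\ pn_oq(\ell-o)\}.
\]
By \eqref{q}, the product of the two entries is at least $pn_k\Gamma$, so one of them is at least $(pn_k\Gamma)^{1/2}$. Let $\ell_1$ be the first index, if any, at which the first entry reaches this value. For $\ell\ge\ell_1$, that entry is at least $(pn_k\Gamma)^{1/2}/q(\ell-\ell_1)$, so its reciprocals are dominated by a geometric series. The second entry is treated in the same way from the other end. The total contribution is $\lesssim(pn_k\Gamma)^{-1/2}$.

\emph{Case 2: $\ell>k$.} Each edge between $I_k$ and $I_o$ has weight at least $c\Gamma/n_o$. Hence
\[
\|g\|_{\bar L}^2=\varphi^\top g=\frac1{n_kn_o}\sum_{i\in I_k}\sum_{j\in I_o}(g_i-g_j)\le\frac{C\|g\|_{\bar L}}{(n_k\Gamma)^{1/2}} .
\]
There are at most $\kappa d_k$ groups in this case. By the Cauchy--Schwarz inequality and \eqref{bins}, their contribution is $\lesssim\|g\|_{\bar L}(d_k/p)^{1/2}\lesssim d_k^{1/2}(pn_k\Gamma)^{-1/2}$.

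\emph{Case 3: $\ell<o$.} Let $U=\{i:\beta_i^*<o\}$, on which $\varphi$ vanishes. For $i\in U$ and $j\notin U$, \eqref{q} gives $\bar w_{ij}\le Cp\,q(o-\beta_i^*)q(\beta_j^*-o)$. Also $\sum_{j\in I_o}\bar w_{ij}\ge cpn_oq(o-\beta_i^*)$. Thus \eqref{cut}, applied to $I_o$, gives for every $i\in U$
\[
\sum_{j\notin U}\bar w_{ij}|g_j-y_o|\le\frac{Cq(o-\beta_i^*)}{n_o}\le\frac{C}{pn_o^2}\sum_{j\notin U}\bar w_{ij}.
\]
Apply \eqref{harm}, with the level $y_o$, at a subject that maximizes $|g_i-y_o|$ over $U$. It shows that this maximum is at most $C/(pn_o^2)$. So each $i\in U$ contributes at most $C/(pn_o^2)$ to $B(\varphi)$. The total is at most
\[
\frac{Cn}{pn_o^2}\lesssim\frac{(1+D)^4}{np}\lesssim(\lambda pn)^{-1/2},
\]
since $\lambda\le Cnp\,\e^{-cD}$. The three cases and \eqref{Gamma} prove \eqref{flow2}.

\medskip
\noindent\emph{Part II: the bias in one group.} We show that, uniformly in $k$,
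\begin{equation}\label{group}
\E\Big[1_G\Big(p\sum_{j\in I_k}m_j^2\Big)^{1/2}\Big]\lesssim\sqrt{\frac{\log N}\lambda}.
\end{equation}
The second assertion of the lemma then follows from the subadditivity of the square root, the bound $\sum_kq(t-k)^{1/2}\lesssim1$ and Markov's inequality.

Let $s=\max(\lambda,pn_k)$, $\tau=1/(Ns^6)$ and $\Lambda=\log(Ns)$. Since $\log N\le\lambda\le CN$ and $s\ge\lambda$,
\begin{equation}\label{Lam}
\Lambda/s\le C\log N/\lambda,\qquad\Lambda\le C(\lambda s)^{1/2}.
\end{equation}
On $G$, split the sum in \eqref{mean} according to whether $R_e>\tau$ or $R_e\le\tau$. Let $m=m^{(1)}+m^{(2)}$ be the corresponding decomposition into centered solutions. Lemma~\ref{lem:bias} with $r=6$ gives
\begin{equation}\label{m2}
\|m^{(2)}\|_\infty\lesssim\Big(\tau\sum_e\omega_eR_e^3\Big)^{1/6}\lesssim(\tau N)^{1/6}=1/s .
\end{equation}
Multiplying the equation for $m^{(1)}$ by $m^{(1)}$, and using Lemmas~\ref{lem:eig} and~\ref{lem:bias}, we get
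\begin{equation}\label{m1}
\|m^{(1)}\|_{\bar L}^2\le2\|m^{(1)}\|_L^2\lesssim\sum_{e:\,R_e>\tau}\omega_eR_e^2\le\tau^{-1/\Lambda}\sum_e\omega_eR_e^{2+1/\Lambda}\lesssim\frac\Lambda p .
\end{equation}
By \eqref{m2}, $p\sum_{j\in I_k}(m_j^{(2)})^2\lesssim1/\lambda$. If $pn_k\le\lambda$, then $s=\lambda$, and \eqref{Lam} and \eqref{m1} give $p\|m^{(1)}\|_2^2\lesssim\log N/\lambda$. This proves \eqref{group} in that case.

Now let $s=pn_k>\lambda$, and put $\psi=\nu_k-\nu$. Then $\psi^\top m^{(1)}$ is the average of $m^{(1)}$ over $I_k$. Using the edges within $I_k$,
\begin{equation}\label{within}
p\sum_{j\in I_k}(m_j^{(1)})^2\le s(\psi^\top m^{(1)})^2+\frac{C\|m^{(1)}\|_{\bar L}^2}{n_k}\lesssim s(\psi^\top m^{(1)})^2+\frac{\log N}\lambda .
\end{equation}
Let $g=\bar L^+\psi$ and $\osc(g)=\max_ig_i-\min_ig_i$. All edge weights of $\bar L$ are at least $\lambda/n$. Subtracting the equations $\bar Lg=\psi$ at a maximum and a minimum of $g$ therefore gives
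\[
\osc(g)\le\frac1{\lambda n_k}=\frac p{\lambda s}.
\]
By \eqref{flow}, $B(\psi)\lesssim(\lambda s)^{-1/2}$. Decompose
\[
\psi^\top m^{(1)}=g^\top\tilde Lm^{(1)}+g^\top(L-\tilde L)m^{(1)}+g^\top(\bar L-L)m^{(1)} .
\]
We bound the expected absolute value of each term on $G$.

By \eqref{mean} and \eqref{res}, the first term is $\lesssim\sum_{i,j}t_{ij}F'(\pi_{ij})|g_i-g_j|/\bar v_i$, and this sum has expectation $B(\psi)$.

By \eqref{tilde} and \eqref{m2}, the second term is $\lesssim\osc(g)\|m^{(1)}\|_L^2+s^{-1}\|g\|_L\|m^{(1)}\|_L$. We have $\E\|g\|_L^2=\psi^\top g\le\osc(g)$. So, by \eqref{m1}, its expectation is
\[
\lesssim\frac\Lambda{\lambda s}+\frac1s\Big(\frac\Lambda{\lambda s}\Big)^{1/2}.
\]

The third term is at most $\|(\bar L-L)g\|_{\bar L^+}\|m^{(1)}\|_{\bar L}$. The vector $g$ is deterministic and the $t_{ij}$ are independent, so
\[
\E\|(\bar L-L)g\|_{\bar L^+}^2\le C\sum_{i<j}\bar w_{ij}(g_i-g_j)^2\Big(\frac1{\bar v_i}+\frac1{\bar v_j}\Big)\le C\,\osc(g)B(\psi).
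\]
By \eqref{m1}, the expectation of the third term is $\lesssim\{\Lambda B(\psi)/(\lambda s)\}^{1/2}$.

In view of \eqref{Lam}, all three bounds are $\lesssim(\lambda s)^{-1/2}$. Hence $\E[1_G\,s^{1/2}|\psi^\top m^{(1)}|]\lesssim\lambda^{-1/2}$, and \eqref{within} gives \eqref{group}.
\end{proof}

\end{document}
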